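# Near-optimal bounds on the overhead of linear feasibility tests in generalized fractional programming, and the Zarankiewicz exponent of orthants

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone function of polynomial growth in $p$ linear ratios can be minimized approximately by testing the feasibility of linear programs on a grid with $N$ values per coordinate. We ask how close the number of tests can come, on every instance, to the number $C$ of tests that certify the best grid point, with ties broken by a fixed rule. Let $p\ge2$ be fixed and $d=\lfloor p/2\rfloor$. We give a deterministic algorithm that uses $O(C(\log 2C)^{d-1+o(1)}\log N)$ tests. Conversely, every always-correct method that sees only the answers to such tests needs $\Omega(C\max\{\log N,(\log N)^{d-1-o(1)}\})$ of them on some product of ratios. The best overhead is therefore $\Theta(\log N)$ for $p=2,3$, and it is determined up to a factor $(\log N)^{1+o(1)}$ for larger $p$.

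The upper bound rests on a new extremal result. For fixed $s\ge 2$, the largest number of dominating pairs between two sets of $n$ points in $\mathbb R^p$ with no $K_{s,s}$ is $n(\log n)^{\lfloor p/2\rfloor-1+o(1)}$. The best previous upper bound on this exponent was $p-3$ for $p\ge3$.

**MSC:** 90C32; 90C60; 05C35

**Keywords:** generalized fractional programming; approximation algorithm; optimality certificate; lower bound; Zarankiewicz problem

## 1 Introduction

We consider the problem

$$
(P):\quad \min\ f(x)=G\big(y_1(x),\dots,y_p(x)\big)\quad\text{s.t. } x\in\Omega .
$$

Here $\Omega$ is a nonempty polytope, and each $y_i$ is a ratio of two affine functions that are positive on $\Omega$. The function $G:\mathbb R^p_+\to\mathbb R_+$ is continuous and nondecreasing, and for some $k>0$ it satisfies $\delta^kG(y)\le G(\delta y)$ for all $\delta\in(0,1)$. We write $f_*$ for the optimal value. Two familiar cases, both NP-hard [2], are:

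(a) *Multiplicative programs*, with $G(y)=\prod_i y_i$ and $k=p$.

(b) *Sum-of-ratios programs*, with $G(y)=\sum_i y_i$ and $k=1$.

For fixed $p$, approximation schemes for problems of this kind were found by Depetrini and Locatelli [3], Locatelli [4], and Mittal and Schulz [5]. Shen, Zhang and Wang [1] solve (P) by deciding, at points $t$ of a geometric grid, whether the polytope

$$
S(t)=\{x\in\Omega: y_i(x)\le t_i,\ i=1,\dots,p\}
$$

is empty. We call this decision a *test*, and we call $t$ *feasible* if $S(t)\ne\emptyset$. Their worst-case bound resembles those of [3, 4]. The advantage they report is an order of exploration that needs far fewer tests in experiments. This raises the question of how much any order of exploration can save.

**Definition 1** Let $l_i$ and $u_i$ be the minimum and maximum of $y_i$ on $\Omega$, and let $H=\prod_i[l_i,u_i]$. A *feasibility method* receives $G$, $k$, $H$ and $\varepsilon>0$, and learns about the instance only through the yes/no answers to tests. It may choose its test points adaptively, at random, and off the grid. With probability one it must return a feasible $t$ with $G(t)\le(1+\varepsilon)f_*$.

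We compare such a method with the number $C$ of answers needed to certify the best grid point of the given instance (Definition 2). Its *overhead* is the largest ratio of its expected number of tests to $C$, over instances with at most $N$ grid values per coordinate.

Comparisons of this kind have been made for certified Lipschitz optimization [6, 7], and the cost of finding certificates has been studied for monotone Boolean functions [8]. The closest algorithmic work we know is that of Abo Khamis, Ngo, Ré and Rudra [9] on database joins. They use covers by boxes as certificates and lose a polylogarithmic factor by cutting each coordinate into dyadic intervals. Our concern is the exponent of the logarithm.

That exponent is tied to a Zarankiewicz problem. Given two sets of $n$ points in $\mathbb R^p$, join $a$ in the first to $b$ in the second when $a\le b$. The resulting graphs are those of Ferrers dimension at most $p$. How many edges can such a graph have if it contains no $K_{s,s}$? After work of Basit et al. [10], Tomon and Zakharov [11], and Chan and Har-Peled [12], the best upper bound we know is $O(sn\log^{p-3}n)$ for $p\ge3$, due to Chalermsook, Orgo and Zarsav [13]. Chazelle's construction [14] gives only the exponent $\lfloor p/2\rfloor-1$.

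Throughout, $p\ge2$ is fixed, $d=\lfloor p/2\rfloor$, implied constants depend only on $p$, and $\log$ has base two. We prove the following.

- The Zarankiewicz exponent is $d-1$ (Theorem 1 and Corollary 1). This improves [13] for every $p\ge5$.
- One deterministic feasibility method has overhead $O(\log N)$ for $p\le3$, and at most $(\log N)^{d+o(1)}$ in general (Theorem 3).
- Every feasibility method has overhead $\Omega(\max\{\log N,(\log N)^{d-1-o(1)}\})$. This holds for products at every accuracy, and for sums when $\varepsilon\le1/(pN^2)$ (Theorem 4).
- The algorithm of [1] has overhead $\Omega(N^{p-1})$ (Proposition 1).

Section 2 restates the problem in terms of orthants and proves the extremal result. Section 3 gives the algorithm and its analysis. Section 4 constructs the examples behind the lower bounds. Sections 5 and 6 discuss the scope of the results and conclude.

## 2 Combinatorial reformulation of the problem

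Put $\delta=(1+\varepsilon)^{-1/k}$. As in [1], the grid $Z$ consists of the points $(\delta^{s_1}u_1,\dots,\delta^{s_p}u_p)\in H$ with integers $s_i\ge0$. Coordinate $i$ takes $1+\lfloor k\ln(u_i/l_i)/\ln(1+\varepsilon)\rfloor$ values. Let $N\ge2$ be an upper bound on these numbers.

Write $\downarrow z=\{t:t\le z\}$ and $\uparrow z=\{t:t\ge z\}$. If $z$ is feasible, so is every point of $\uparrow z$. If $z$ is infeasible, so is every point of $\downarrow z$.

List $Z$ as $z^1,\dots,z^M$ by nondecreasing value of $G$, breaking ties by any rule fixed in advance. Let $z^*=z^{s^*}$ be the first feasible point. It exists because $(u_1,\dots,u_p)$ is feasible. Rounding the ratios of an optimal solution up to the grid increases $G$ by a factor of at most $\delta^{-k}$, so

$$
f_*\le G(z^*)\le(1+\varepsilon)f_*. \tag{2.1}
$$

**Definition 2** The *certificate size* is $C=1+|W|$, where $W$ is a smallest set of infeasible grid points such that $\{z^1,\dots,z^{s^*-1}\}\subseteq\bigcup_{w\in W}\downarrow w$.

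Thus testing $z^*$ and the points of $W$ proves that $z^*$ is the first feasible point. A method that does not know $W$ can profit from either answer to a test at $z$. If $z$ is infeasible, the points below it are covered. If $z$ is feasible, the points above it cannot belong to $W$. The next theorem provides a test for which both outcomes are useful.

**Theorem 1** *There is a constant $c_p\ge1$ with the following property. For $K\ge1$ put*

$$
\Lambda(K)=c_p\big[L(\log L)^p\big]^{d-1},\qquad L=\log(4K).
$$

*Let $\mu,\nu$ be finitely supported probability measures on $\mathbb R^p$ with $(\mu\times\nu)\{(a,b):a\le b\}\ge1/K$. Then there is a point $z$, which is a coordinatewise maximum of points in the support of $\mu$, such that*

$$
\min\{\mu(\downarrow z),\nu(\uparrow z)\}\ge\frac1{K\Lambda(K)}.
$$

The usual divide-and-conquer argument pays one logarithm to remove one coordinate. We shall pay about one logarithm to remove two, and this needs some terminology.

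**Graphs and covers.** Let $A,B$ be disjoint finite sets. Each $v\in A\cup B$ has a weight $\omega(v)>0$ and a label $(v_1,\dots,v_p)$ of nonnegative integers. A *graph* $\Gamma$ is a set of pairs $(a,b)\in A\times B$ with $a_i<b_i$ for all $i$. Its vertices are the ends of its edges. The *degree* of a vertex is the total weight of its neighbours. The *density* of a nonempty graph is

$$
\rho(\Gamma)=\frac{e(\Gamma)}{\omega(V(\Gamma))},\qquad e(\Gamma)=\sum_{(a,b)\in\Gamma}\omega(a)\omega(b).
$$

In a subgraph of maximum density, every degree is at least that density, since otherwise deleting a vertex would raise it.

A *cover of load $D$* is a family of subgraphs with union $\Gamma$ such that each vertex lies in at most $D$ members. Empty members are ignored. Summing over the members shows that one of them has density at least $\rho(\Gamma)/D$. If the members are covered in turn, the loads multiply.

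A graph is *separated in $i$* if $a_i<b_i$ for all of its vertices $a\in A$ and $b\in B$, adjacent or not. Subgraphs inherit this property.

**Levels and inversions.** The *$i$-level* of an edge $(a,b)$ is the least $h\ge1$ with $\lfloor a_i/2^h\rfloor=\lfloor b_i/2^h\rfloor$. If $h$ is the smallest $i$-level occurring in $\Gamma$, define

$$
v\prec_i^\Gamma v'\iff\lfloor v_i/2^{h-1}\rfloor<\lfloor v'_i/2^{h-1}\rfloor .
$$

Three facts follow directly from the definition.

(F1) The relation $\prec_i^\Gamma$ is transitive, and $a\prec_i^\Gamma b$ for every edge $(a,b)$ of $\Gamma$.

(F2) If $\Gamma'\subseteq\Gamma$, then $v\prec_i^{\Gamma'}v'$ implies $v\prec_i^\Gamma v'$.

(F3) Suppose every $i$-level of $\Gamma'$ is smaller than every $i$-level of $\Gamma''$. Then the vertices of a connected component of $\Gamma'$ all have the same rounded value in the definition of $\prec_i^{\Gamma''}$. They are therefore interchangeable in that relation.

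For a set $I$ of coordinates, an *$I$-inversion* of $\Gamma$ is a pair $(b,a)\in B\times A$ in one connected component of $\Gamma$ such that $b\prec_i^\Gamma a$ for all $i\in I$. By (F2), an inversion of a subgraph is an inversion of $\Gamma$.

**Lemma 1** *(a) A connected graph with only one $i$-level is separated in $i$. Hence a graph with $D$ different $i$-levels has a cover of load $D$ by graphs separated in $i$.*

*(b) A graph with no $\{i\}$-inversion has a cover of load $2$ by graphs separated in $i$.*

*Proof* (a) Let $h$ be the level. By connectivity, all the values $v_i$ lie in one dyadic interval of length $2^h$. The vertices of $A$ lie in its lower half and those of $B$ in its upper half. For the second statement, split the graph by level and then into components.

(b) Let $\bar v$ be the rounded value that defines $\prec_i^\Gamma$. In one component, let $\gamma$ be the least value of $\bar b$. As there is no inversion, $\bar a\le\gamma$ throughout the component. The edges with $\bar a<\gamma$ form a graph separated in $i$. So do the edges with $\bar a=\gamma$, because they have $\bar b>\gamma$. $\square$

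The next lemma is the main step.

**Lemma 2** *Let $|I|=s\ge2$, and let $\Gamma$ have no $I$-inversion. Suppose that for each $i\in I$ the $i$-levels of $\Gamma$ lie in an interval of $2^r$ integers, where $r\ge0$ is an integer. Then $\Gamma$ has a cover of load $O(2^r(r+1)^{s-1})$ in which each member is separated in at least two coordinates of $I$.*

*Proof* We use induction on $s$. For $\kappa=0,\dots,r$, cut each of the $s$ intervals into $2^\kappa$ equal consecutive parts. The *$\kappa$-type* of an edge is the vector in $\{1,\dots,2^\kappa\}^I$ that records which parts contain its levels. We construct graphs $\Gamma=\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_r$ such that

$$
\text{at each vertex, the }\kappa\text{-types of the edges of }\Gamma_\kappa\text{ form a chain} \tag{2.2}
$$

in the coordinatewise order. Such a chain has at most $s2^\kappa$ elements. For $\kappa=0$ there is only one type.

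*Construction.* Split $\Gamma_{\kappa-1}$ into classes $\Gamma^\tau$ according to the $\kappa$-type $\tau$. Each $(\kappa-1)$-type splits into $2^s$ types. So by (2.2) each vertex lies in at most $s2^{\kappa-1+s}$ classes.

For each $\tau$ and each $i\in I$, form two *exceptional graphs*. The first consists of the edges of $\Gamma^\tau$ whose end in $A$ belongs to no $(I\setminus\{i\})$-inversion of $\Gamma^\tau$. The second is defined in the same way with the end in $B$. Neither graph has an $(I\setminus\{i\})$-inversion, since that would also be an inversion of $\Gamma^\tau$. Let $\Gamma_\kappa$ consist of the edges of $\Gamma_{\kappa-1}$ that lie in no exceptional graph.

*Verification of (2.2).* Let $(a_0,b_0)\in\Gamma_\kappa$ have type $\tau$, and let $i\in I$. Then $\Gamma^\tau$ has $(I\setminus\{i\})$-inversions $(b,a_0)$ and $(b_0,a)$. These vertices lie in one component of $\Gamma^\tau$, and by (F1)

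$$
b\prec_h^{\Gamma^\tau}a_0\prec_h^{\Gamma^\tau}b_0\prec_h^{\Gamma^\tau}a\qquad(h\in I\setminus\{i\}). \tag{2.3}
$$

Suppose a vertex $v$ meets edges of $\Gamma_\kappa$ with incomparable types $\tau,\tau'$, say $\tau_i<\tau'_i$ and $\tau_j>\tau'_j$. By (2.3) there are vertices $b\in B$ and $a\in A$ such that

- $b$ lies in the component of $v$ in $\Gamma^\tau$, and $b\prec_h^{\Gamma^\tau}v$ for $h\in I\setminus\{i\}$;
- $a$ lies in the component of $v$ in $\Gamma^{\tau'}$, and $v\prec_h^{\Gamma^{\tau'}}a$ for $h\in I\setminus\{j\}$.

For $h\in I\setminus\{i,j\}$, facts (F1) and (F2) give $b\prec_h^\Gamma a$. In coordinate $i$, all levels of $\Gamma^\tau$ are below all levels of $\Gamma^{\tau'}$. So (F3) turns $v\prec_i^{\Gamma^{\tau'}}a$ into $b\prec_i^{\Gamma^{\tau'}}a$. In the same way it turns $b\prec_j^{\Gamma^\tau}v$ into $b\prec_j^{\Gamma^\tau}a$. By (F2), $(b,a)$ is an $I$-inversion of $\Gamma$. This contradiction proves (2.2).

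*The cover.* Split $\Gamma_r$ by $r$-type and then into components. Each piece is separated in all of $I$ by Lemma 1(a), and the load is at most $s2^r$.

Every other edge lies in an exceptional graph $E$ from some step $\kappa$. The graph $E$ has no $(I\setminus\{i\})$-inversion for some $i$, and in each coordinate of $I$ its levels lie in an interval of $2^{r-\kappa}$ integers. It has a cover of the required kind with load $O(2^{r-\kappa}(r+1)^{s-2})$. For $s\ge3$ this is the induction hypothesis. For $I=\{i,j\}$, apply Lemma 1(b) to $j$ and then Lemma 1(a) to $i$.

Each vertex lies in $O(2^\kappa)$ exceptional graphs from step $\kappa$. The total load is therefore at most

$$
s2^r+\sum_{\kappa=1}^rO\big(2^\kappa\cdot2^{r-\kappa}(r+1)^{s-2}\big)=O\big(2^r(r+1)^{s-1}\big).\qquad\square
$$

Let $\beta$ be the largest value of $\min\{\omega(A'),\omega(B')\}$ over sets $A'\subseteq A$ and $B'\subseteq B$ with $a_i<b_i$ for all $a\in A'$, $b\in B'$ and all $i$. The last three coordinates cost only a constant, by a weighted version of the argument in [13].

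**Lemma 3** *If $\Gamma$ is separated in all but at most three coordinates, then $\rho(\Gamma)\le12\beta$.*

*Proof* Passing to a subgraph of maximum density, we may assume that all degrees are at least $\rho=\rho(\Gamma)$. Assume that $\Gamma$ is separated outside $\{1,2,3\}$, duplicating a coordinate if $p=2$. Say that $a'$ *precedes* $a$ if $a'_i\le a_i$ for at least two $i\in\{1,2,3\}$. Of any two vertices in $A$, equal or not, one precedes the other.

Fix $b$, and draw two of its neighbours $a,a'$ independently in proportion to weight. Then $a'$ precedes $a$ with probability at least $1/2$. So with probability at least $1/3$ over $a$, the neighbours that precede $a$ carry at least a quarter of the degree of $b$. Hence the edges $(a,b)$ with the following property carry at least $e(\Gamma)/3$:

(i) the neighbours of $b$ that precede $a$ weigh at least $\rho/4$.

Now fix $a$ and $h\in\{1,2,3\}$. Consider the neighbours $b$ of $a$ for which the neighbours $b'$ with $b'_h\ge b_h$ weigh less than $\rho/12$. Together these $b$ weigh less than $\rho/12$, which is at most one twelfth of the degree of $a$. Hence the edges that fail the following property carry at most $e(\Gamma)/4$:

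(ii) for each $h\in\{1,2,3\}$, the neighbours $b'$ of $a$ with $b'_h\ge b_h$ weigh at least $\rho/12$.

Some edge $(a,b)$ therefore has both properties. For a suitable ordering $i,j,h$ of $1,2,3$, the neighbours $a'$ of $b$ with $a'_i\le a_i$ and $a'_j\le a_j$ weigh at least $\rho/12$. So do the neighbours $b'$ of $a$ with $b'_h\ge b_h$. For any such $a'$ and $b'$,

$$
a'_i\le a_i<b'_i,\qquad a'_j\le a_j<b'_j,\qquad a'_h<b_h\le b'_h .
$$

The other coordinates are separated, so $\beta\ge\rho/12$. $\square$

*Proof of Theorem 1* Let $A,B$ be disjoint copies of the supports of $\mu,\nu$, weighted by these measures. For each $i$, sort $A\cup B$ by the $i$th coordinate, placing $A$ before $B$ in ties. Cut the list greedily into consecutive blocks, starting a new block whenever the weight of the current one would exceed $1/(2pK)$. Every block with more than one vertex then weighs at most $1/(2pK)$. Two consecutive blocks together weigh more than this, so there are at most $8pK+1$ blocks.

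Label each vertex by its $p$ block numbers, counted from zero. All levels lie in $\{1,\dots,2^r\}$ for an integer $r$ with $2^r=O(L)$. A pair drawn from $\mu\times\nu$ shares a block in some coordinate with probability at most $1/(2K)$. So the graph $\Gamma_{\rm all}$ of all pairs whose labels increase strictly in every coordinate has density at least $1/(4K)$.

Let $D=O(L(\log L)^p)$, with $D\ge1$, bound the loads in Lemma 2. We claim that every graph $\Gamma$ separated outside a set $I$ of $s\ge2$ coordinates satisfies

$$
\rho(\Gamma)\le12\beta D^{\lfloor s/2\rfloor-1}. \tag{2.4}
$$

For $s\le3$ this is Lemma 3. Let $s\ge4$, and assume as before that all degrees are at least $\rho(\Gamma)$.

Suppose $\Gamma$ has an $I$-inversion $(b,a)$. Every neighbour $a'$ of $b$ and every neighbour $b'$ of $a$ then satisfy $a'_i<b_i<a_i<b'_i$ for $i\in I$. The other coordinates are separated, so $\beta\ge\rho(\Gamma)$. If there is no $I$-inversion, Lemma 2 gives a subgraph of density at least $\rho(\Gamma)/D$ that is separated outside $s-2$ coordinates. This proves (2.4) by induction.

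Applying (2.4) to $\Gamma_{\rm all}$ gives $\beta\ge1/(48KD^{d-1})$. Let $A',B'$ attain $\beta$. Their original points satisfy $a\le b$ for all $a\in A'$ and $b\in B'$. Take $z$ to be the coordinatewise maximum of the original points of $A'$. $\square$

**Corollary 1** *Let $2\le s\le n$. If the graph $\{(a,b):a\le b\}$ between two sets of $n$ points in $\mathbb R^p$ contains no $K_{s,s}$, then it has at most $sn\Lambda(n/s)$ edges. For fixed $s$, the largest possible number of edges is $n(\log n)^{d-1+o(1)}$.*

*Proof* Write the number of edges as $n^2/K$. We may assume $K\le n/s$. Theorem 1 for the uniform measures gives a complete bipartite subgraph with at least $n/(K\Lambda(K))$ vertices on each side. This number is less than $s$, so $n^2/K<sn\Lambda(K)\le sn\Lambda(n/s)$.

For the lower bound, a matching suffices when $d=1$. For $d\ge2$, there are $n$ points and $n$ axis-parallel boxes in $\mathbb R^d$ with $\Omega(n(\log n/\log\log n)^{d-1})$ incidences and no $K_{2,2}$ ([14]; see [12, Appendix B]). The condition $x\in[\xi,\eta]$ is the dominance relation $(x,-x)\le(\eta,-\xi)$ in $\mathbb R^{2d}$. Add a constant coordinate if $p$ is odd. $\square$

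In particular, the exponent $d-1$ of $L$ in Theorem 1 cannot be lowered.

## 3 The approximation algorithm

### 3.1 The algorithm and its convergence

The algorithm keeps the set $A$ of grid points not yet known to be infeasible, and a guess $c$ for $C$. For each possible position $s\in\{1,\dots,M\}$ of $z^*$, it keeps weights $w_s$ on $Z$, which estimate the unknown set $W$, and a counter $D_s$. Put

$$
A_s=A\cap\{z^1,\dots,z^{s-1}\},\qquad
\phi_s=|A_s|\,w_s(Z)\Big(1+\frac1{2c}\Big)^{-D_s}.
$$

Call $s$ *active* if $\phi_s\ge1$, and let $\Psi$ be the sum of $\phi_s$ over the active $s$.

The doubling of weights below is the reweighting technique of Clarkson [15] and of Brönnimann and Goodrich [16]. The removal of refuted candidates is as in Littlestone's learning algorithms [17].

---

**Algorithm 1**

**Initialization.** Set $A=Z$ and $c=1$. Set $w_s\equiv1$ and $D_s=0$ for all $s$.

**(k1)** Test the first point of $A$. If it is feasible, return it. Otherwise remove it, and all points below it, from $A$.

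**(k2)** While some active $s$ and some $a\in A_s$ satisfy $w_s(\uparrow a)<w_s(Z)/(4c)$, double $w_s$ on $\uparrow a$ and add one to $D_s$.

**(k3)** If no $s$ is active, double $c$, reset all $w_s\equiv1$ and $D_s=0$, and go to (k1).

**(k4)** Form the probability measures

$$
\mu(\cdot)=\sum_{s\text{ active}}\frac{\phi_s}{\Psi}\,\frac{|A_s\cap\cdot\,|}{|A_s|},\qquad
\nu(\cdot)=\sum_{s\text{ active}}\frac{\phi_s}{\Psi}\,\frac{w_s(\cdot)}{w_s(Z)}.
$$

Choose $z\in Z$ to maximize $\min\{\mu(\downarrow z),\nu(\uparrow z)\}$.

**(k5)** Test $z$. If it is infeasible, remove $\downarrow z$ from $A$. If it is feasible, set every $w_s$ to zero on $\uparrow z$. Go to (k1).

---

A *stage* is a period during which $c$ is constant.

**Theorem 2** *Algorithm 1 terminates and returns $z^*$. Every $x\in S(z^*)$ satisfies $f(x)\le(1+\varepsilon)f_*$.*

*Proof* At the start of a stage $\phi_s\le M^2$. A doubling in (k2) multiplies $\phi_s$ by at most $(4c+1)/(4c+2)$, and no other step of the stage increases it. So each $s$ undergoes $O(c\log N)$ doublings per stage, and (k2) terminates.

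Each unsuccessful execution of (k1) shrinks $A$, and only infeasible points ever leave $A$. Hence the algorithm stops at the first feasible point. The last assertion follows from (2.1) and the monotonicity of $G$. $\square$

### 3.2 The complexity of the algorithm

**Theorem 3** *On every instance of (P), Algorithm 1 makes*

$$
O\Big(C\,\big[\log(4C)\,(\log\log(4C))^p\big]^{d-1}\log N\Big)
$$

*tests. For $p=2,3$ this is $O(C\log N)$. Apart from the tests and the sorting of $Z$ by $G$, its running time is polynomial in $N^p$.*

*Proof* Consider an execution of (k4). If $s\le s'$ are active, then $A_s\subseteq A_{s'}$. Since (k2) has ended, every $a\in A_s$ satisfies $w_{s'}(\uparrow a)\ge w_{s'}(Z)/(4c)$. Summing over active pairs gives

$$
(\mu\times\nu)\{(a,b):a\le b\}\ge\frac1{4c}\sum_{s\le s'}\frac{\phi_s\phi_{s'}}{\Psi^2}\ge\frac1{8c}.
$$

The grid is closed under coordinatewise maxima. So by Theorem 1, both $\mu(\downarrow z)$ and $\nu(\uparrow z)$ are at least $1/(8c\Lambda(8c))$.

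The test in (k5) multiplies the sum of the previously active $\phi_s$ by exactly $1-\mu(\downarrow z)$ or $1-\nu(\uparrow z)$, according to the answer. Within a stage $\Psi$ never increases. It starts at no more than $M^3$, and it is at least $1$ whenever (k4) is reached. Since $M\le N^p$, a stage contains $O(c\Lambda(8c)\log N)$ tests.

Now take the first stage with $c\ge C$, so that $c<2C$, and let $W$ be as in Definition 2. The points of $W$ are infeasible, so their weights are never set to zero. Each doubling for $s^*$ doubles the weight of some point of $W$, because every $a\in A_{s^*}$ lies below such a point. As long as $A_{s^*}\ne\emptyset$, we therefore have

$$
w_{s^*}(Z)\ge2^{D_{s^*}/c}\ge\Big(1+\frac1{2c}\Big)^{D_{s^*}},
$$

and $s^*$ is active. The stage cannot end before $A_{s^*}$ is empty, and the next execution of (k1) then returns $z^*$. Summing over $c=1,2,4,\dots$ gives $O(C\Lambda(16C)\log N)$ tests.

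Finally, $c\le4M$ throughout. The number of updates and the bit lengths of all weights are thus polynomial in $N^p$, and (k2) and (k4) can be carried out by enumeration. $\square$

**Remark 1** For fixed $p$, Algorithm 1 is a fully polynomial time approximation scheme in the same sense as the algorithm of [1]. It saves linear programs at the price of heavy bookkeeping, and we make no claim about its speed in practice.

## 4 Extremal examples

In this section $\theta=1/\delta$ and $H=[1,\theta^{N-1}]^p$. We identify the grid point $(\theta^{z_1},\dots,\theta^{z_p})$ with $z\in\{0,\dots,N-1\}^p$, and write $|z|=\sum_iz_i$. Call $U\subseteq Z$ *admissible* if it is closed upwards and, for each $i$, contains a point with $z_i=0$.

We first realize any admissible set by an instance of (P). The construction uses the standard exponential map from orthants to half-spaces (see [12, Section 4]).

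**Lemma 4** *For every admissible $U$ there is an instance of (P) with $2p$ variables and box $H$ whose set of feasible grid points is $U$. On these instances, the answer to a test at any point $t$ is determined by at most $2^pp!$ grid tests, through a rule that does not depend on $U$.*

*Proof* Put $\lambda=p+1$. Let $\varphi$ be the piecewise linear function with nodes $\varphi(\lambda^j)=(\lambda\theta)^j$ for $0\le j<N$. Its slopes $\theta^j(\lambda\theta-1)/(\lambda-1)$ increase, so it is convex. The function $\psi(\eta)=\varphi(\eta)/\eta$ is monotone between consecutive nodes and has $\psi(\lambda^j)=\theta^j$. Hence it is strictly increasing.

Take variables $\xi_i,\eta_i$ and ratios $y_i=\xi_i/\eta_i$. Define the polytope $\Omega$ by

$$
1\le\eta_i\le\lambda^{N-1},\qquad\varphi(\eta_i)\le\xi_i\le\theta^{N-1}\eta_i\qquad(i=1,\dots,p),
$$

$$
\sum_i\lambda^{-w_i}\eta_i\ge\lambda\qquad(w\in Z\setminus U). \tag{4.1}
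$$

A point $t\in H$ is feasible exactly when the numbers $\eta_i=\psi^{-1}(t_i)$ satisfy (4.1). At a grid point $z$ we have $\eta_i=\lambda^{z_i}$, and the constraint for $w$ fails exactly when $z\le w$. So the feasible grid points are those of $U$. Admissibility gives $l_i=1$, and the upper bound on $\xi_i$ gives $u_i=\theta^{N-1}$.

A test with some $t_i<1$ is infeasible, and a coordinate above $\theta^{N-1}$ can be lowered to that value. So let $t\in H$, with $\eta$ as above. Then $t$ is infeasible exactly when the set

$$
E=\Big\{w\in\mathbb Z^p:\sum_i\lambda^{-w_i}\eta_i<\lambda\Big\}
$$

meets $Z\setminus U$. All points of $E$ are nonnegative, because $\eta_i\ge1$. It therefore suffices to test those minimal elements of $E$ that lie in $Z$.

We claim that an inequality of this form with $j\le p$ terms and any right-hand side $\gamma>0$ has at most $2^jj!$ minimal integer solutions. Let $T$ be the largest term at a minimal solution, and let $i$ be its index. Lowering $w_i$ by one violates the inequality, so $(\lambda+p-1)T\ge\gamma$. Thus $\gamma/\lambda^2<T<\gamma$, which leaves at most $2j$ choices for $(i,w_i)$. The remaining coordinates form a minimal solution for the right-hand side $\gamma-T$. The claim follows by induction. $\square$

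From now on we assume one of the following:

$$
G=\prod_iy_i,\ \ k=p,\ \ \varepsilon>0;\qquad\text{or}\qquad G=\sum_iy_i,\ \ k=1,\ \ 0<\varepsilon\le\frac1{pN^2}. \tag{4.2}
$$

**Lemma 5** *Assume (4.2). If $|z'|>|z|$, then $G(z')>G(z)$. If $|z'|\ge|z|+7p$, then $G(z')>(1+\varepsilon)^2G(z)$. Consequently, if the minima of $|z|$ over two admissible sets differ by at least $7p$, no output is valid for both instances.*

*Proof* For the product, $G(z)=(1+\varepsilon)^{|z|/p}$. For the sum, the inequalities $1+\varepsilon j\le(1+\varepsilon)^j\le1+\varepsilon j+\varepsilon^2j^2$ for $0\le j<N$ give

$$
p+\varepsilon|z|\le G(z)<p+\varepsilon(|z|+1)\le2p .
$$

Hence $(1+\varepsilon)^2G(z)<p+\varepsilon(|z|+1+6p)$. The first two statements follow.

For the last, the optimal grid values $\gamma>\gamma'$ of the two instances satisfy $\gamma>(1+\varepsilon)^2\gamma'$. By (2.1), a point $t$ that is feasible for the first instance has $G(t)\ge\gamma/(1+\varepsilon)>(1+\varepsilon)\gamma'$. It is therefore not a valid output for the second. $\square$

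**Example 1** For an integer $1\le j\le(N-1)/(2p)$, let

$$
U_j=\{z:z_1\ge j,\ z_2\ge j\}\cup\{z:|z|\ge N-1\}.
$$

This set is admissible, and $z^*=(j,j,0,\dots,0)$. Every other point with $|z|\le2j$ lies below $(j-1,2j,\dots,2j)$ or below the point obtained from it by exchanging the first two coordinates. Both are infeasible, so $C\le3$.

**Proposition 1** *Assume (4.2), and let $j=\lfloor(N-1)/(2p)\rfloor\ge1$. On the instance $U_j$, the algorithm of [1] makes at least $j^{p-1}=\Omega(N^{p-1})$ iterations, although $C\le3$.*

*Proof* That algorithm starts from the top corner of the grid. An iteration selects a stored point $\bar z$ and finds the least integer $a\ge0$ for which $\bar z-a\mathbf 1$ is infeasible. If $a>0$, it generates the points obtained by subtracting $a$ from some of the coordinates of $\bar z$. Every feasible grid point generated in this way is selected at some time.

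Let $z$ be a minimal feasible grid point, and take a selected point $\bar z\ge z$ with $|\bar z|$ least. Then $a>0$. If $z_i\le\bar z_i-a$ for some $i$, subtracting $a$ from that coordinate gives a smaller selected point above $z$, which is impossible. So $z\ge\bar z-(a-1)\mathbf 1$, and equality holds because $z$ is minimal.

Different minimal points thus belong to different iterations. The $j^{p-1}$ points with $z_1,\dots,z_{p-1}<j$ and $|z|=N-1$ are all minimal in $U_j$. $\square$

For the main example we need a point set in the style of Chazelle [14], with one further property: its complement must be cheap to cover. We obtain it as a kind of digital net (see [18]) in which each defining equation ignores one coordinate. A *box* is a product of integer intervals.

**Lemma 6** *Let $n\ge d\ge3$, and let $q$ be a prime with $(dn+1)^d\le q\le2(dn+1)^d$. Put $m=q^{dn+1}$ and $Q=\{0,\dots,m-1\}^d$. There are a set $X\subseteq Q$, a family $\mathcal R$ of boxes in $Q$, and an integer $\sigma$ with $(n/d)^{d-1}\le\sigma\le q$, such that:*

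*(a) $|X|=qm^{d-1}$, and each hyperplane $x_i=0$ contains at least two points of $X$;*

*(b) $Q\setminus X$ is a union of at most $dm^{d-1}$ axis-parallel lines of $Q$;*

*(c) each box of $\mathcal R$ contains exactly $q$ points of $X$, and each point of $X$ lies in exactly $\sigma$ boxes;*

*(d) two different boxes of $\mathcal R$ share at most one point of $X$.*

*Proof* Put $s=dn$. Writing coordinates in base $q$, identify $Q$ with the vectors over $\mathbb F_q$ that consist of $d$ blocks of $s+1$ digits. A *shape* is a vector $h\in\{0,\dots,(d-1)n\}^d$. Let $J(h)$ consist of the $h_i$ least significant digit positions of block $i$, for each $i$.

Consider an $s\times d(s+1)$ matrix whose rows form $d$ groups of size $n$. The rows of group $i$ vanish on block $i$, and all other entries are distinct indeterminates. Let $h$ be a shape with $|h|=s$. A nonempty set of columns of $J(h)$ inside one block has at most $(d-1)n$ members, and has nonzero entries in $(d-1)n$ rows. A set that meets two blocks has nonzero entries in all $s$ rows. By Hall's theorem, the determinant on the columns $J(h)$ is a nonzero polynomial.

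The product of these determinants has degree at most $s(s+1)^{d-1}<q$. So the indeterminates can be given values in $\mathbb F_q$ that make all the determinants nonzero. Let $X$ be the kernel of the resulting matrix.

The dimension of $X$ is $(d-1)(s+1)+1$, and $x_i=0$ imposes only $s+1$ linear conditions. This gives (a). A point outside $X$ violates a row of some group $i$, and so does the whole line through it in direction $i$. There are only $dm^{d-1}$ axis-parallel lines in $Q$, which gives (b).

For each shape with $|h|=s+1$, put into $\mathcal R$ all boxes obtained by fixing the digits outside $J(h)$. The columns $J(h)$ have rank $s$, so each such box contains $q$ points of $X$. The boxes of one shape partition $Q$. Hence (c) holds, with $\sigma$ the number of these shapes.

We have $\sigma\le(s+1)^{d-1}\le q$. Any integers $h_1,\dots,h_{d-1}\in[n-n/d,n]$ extend to a shape with $|h|=s+1$, since then $0\le h_d\le2n\le(d-1)n$. So $\sigma\ge(n/d)^{d-1}$.

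Finally, let two points of $X$ both lie in a box of shape $h$ and in a box of shape $h'\ne h$. Their difference is a kernel vector supported on $J(h)\cap J(h')$. This set is contained in $J(h'')$ for a shape with $|h''|=s$, so the difference is zero. This gives (d). $\square$

**Example 2** Let $d\ge3$ and $g=7p+1$. Take the objects of Lemma 6, and suppose $g(m+1)\le N$. To a grid point $z$ attach the box

$$
R(z)=\prod_{i=1}^d\,[\,m-\hat z_{2i},\ \hat z_{2i-1}\,]\subseteq\{0,\dots,m\}^d,\qquad\hat z_i=\min\{m,\lfloor z_i/g\rfloor\}.
$$

This box may be empty, and it grows with $z$. Let $o=(m,\dots,m)$, which lies outside $Q$. For a subfamily $\mathcal F\subseteq\mathcal R$, declare $z$ infeasible if one of the following holds:

1. $o\notin R(z)$ and $|R(z)\cap X|\le1$;
2. $R(z)$ is contained in a box of $\mathcal F$;
3. $R(z)=\{o\}$ and $z_2\le g-2$.

Let $U_{\mathcal F}$ be the set of all other grid points. Rule 2 supplies a short certificate, rule 1 prevents small tests from revealing it, and rule 3 fixes the optimum.

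The set $U_{\mathcal F}$ is closed upwards. To see that it is admissible, let $z$ have one coordinate equal to $0$ and the others equal to $N-1$. Then $R(z)$ either properly contains $\{o\}$ or is a whole face $x_i=0$. Such a face is not contained in $Q$, and it contains two points of $X$. In both cases $z\in U_{\mathcal F}$.

**Lemma 7** *Assume (4.2). In Example 2 the minimum of $|z|$ over $U_{\mathcal F}$ is $gdm+7p$, and*

$$
C\le|\mathcal F|+\Big|X\setminus\bigcup\mathcal F\Big|+O(m^{d-1}).
$$

*Proof* If $R(z)$ has at least two points, then $\sum_{i\le2d}\hat z_i\ge dm+1$, and so $|z|\ge gdm+g$. A feasible $z$ with a smaller box has $R(z)=\{o\}$ and $z_2=g-1$. There is a unique least such point, and its coordinate sum is $gdm+g-1$. By Lemma 5 it is $z^*$. Every earlier point is infeasible and has $|R(z)|\le1$.

A point with an empty box has $\hat z_{2i-1}\le j$ and $\hat z_{2i}\le m-1-j$ for some $i$ and some $0\le j<m$. The largest grid point satisfying these two inequalities also has an empty box. So $dm$ infeasible points cover all points with empty boxes. One more covers the points of rule 3.

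It remains to cover the points with $R(z)=\{x\}$ and $x\ne o$. For any box $R\ni x$, such a point lies below the largest grid point whose box is $R$. So it suffices to cover $\{0,\dots,m\}^d\setminus\{o\}$ by boxes that satisfy rule 1 or rule 2. We use:

- the $d(d-1)$ boxes $\{x:x_i=m,\ x_j<m\}$ with $i\ne j$;
- the lines of Lemma 6(b);
- the boxes of $\mathcal F$;
- the single points of $X\setminus\bigcup\mathcal F$. $\square$

**Theorem 4** *Fix $p\ge2$, let $N$ be sufficiently large, and assume (4.2). For every feasibility method there is an instance with $2p$ variables and $N$ grid values per coordinate on which its expected number of tests is*

$$
\Omega\left(C\cdot\max\left\{\log N,\ \frac{(\log N)^{d-1}}{(\log\log N)^{d+1}}\right\}\right).
$$

*Proof* First take the instances of Example 1 in which $j$ is a multiple of $4p$. There are $\Omega(N)$ of them, and by Lemma 5 they require different outputs. Once the random choices of the method are fixed, they reach different leaves of a binary decision tree. The average depth of these leaves is $\Omega(\log N)$, while $C\le3$. This gives the first term, which suffices for $d\le2$.

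Let $d\ge3$. Since $\log m=\Theta(n\log n)$ in Lemma 6, we can choose $n=\Theta(\log N/\log\log N)$ with $g(m+1)\le N$. Put each box of $\mathcal R$ into $\mathcal F$ independently with probability $\alpha=(\ln q)/\sigma$, which is less than one for large $N$.

*The certificate.* By Lemma 6(a) and (c), $|\mathcal R|=\sigma m^{d-1}$. A point of $X$ lies in no box of $\mathcal F$ with probability $(1-\alpha)^\sigma\le1/q$. Lemma 7 therefore gives

$$
\mathbb E\,C=O(m^{d-1}\ln q). \tag{4.3}
$$

*The tests.* By Lemma 4 we may assume, at the cost of a constant factor, that the method tests only grid points. Let $T$ be the number of its tests on $U_{\mathcal F}$.

For $x\in X$, let $z^x$ be the least grid point whose box is $\{x\}$. Then $|z^x|=gdm$, and the set $U_{\mathcal F}\cup\uparrow z^x$ is admissible. By Lemmas 5 and 7, no output is valid both for this set and for $U_{\mathcal F}$. The two sets differ only at points $z\notin U_{\mathcal F}$ with $x\in R(z)$. So, with probability one, the boxes of the tests answered "infeasible" cover $X$.

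Say that a test at $z$ *inspects* $R\in\mathcal R$ if $R(z)\subseteq R$ and $|R(z)\cap X|\ge2$. By Lemma 6(d), a test inspects at most one box, and its answer then tells only whether that box belongs to $\mathcal F$. The answer to a test that inspects no box does not depend on $\mathcal F$. Hence a box inspected for the first time belongs to $\mathcal F$ with conditional probability $\alpha$. The expected number of inspected boxes of $\mathcal F$ is thus at most $\alpha\,\mathbb E\,T$.

A test answered "infeasible" either covers at most one point of $X$ or inspects a box of $\mathcal F$. Each such box contains $q$ points of $X$. Since $\alpha q\ge\ln q\ge1$, we obtain

$$
qm^{d-1}=|X|\le(1+\alpha q)\,\mathbb E\,T\le2\alpha q\,\mathbb E\,T .
$$

So $\mathbb E\,T\ge m^{d-1}\sigma/(2\ln q)$. Together with (4.3), this gives $\mathbb E\,T=\Omega(\sigma/\ln^2q)\,\mathbb E\,C$. The same inequality holds for at least one fixed $\mathcal F$, with the expectation taken over the random choices of the method alone. It remains to substitute $\sigma=\Omega((\log N/\log\log N)^{d-1})$ and $\ln q=O(\log\log N)$. $\square$

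## 5 Results and discussion

Since $C\le N^p$, Theorems 3 and 4 give the following bounds on the overhead for fixed $p$. The last column is Proposition 1.

| Number of ratios | Lower bound for every method | Upper bound for Algorithm 1 | Algorithm of [1] |
|---|---|---|---|
| $p=2,3$ | $\Omega(\log N)$ | $O(\log N)$ | $\Omega(N^{p-1})$ |
| $p=4,5$ | $\Omega(\log N)$ | $(\log N)^{2+o(1)}$ | $\Omega(N^{p-1})$ |
| $p\ge6$ | $(\log N)^{\lfloor p/2\rfloor-1-o(1)}$ | $(\log N)^{\lfloor p/2\rfloor+o(1)}$ | $\Omega(N^{p-1})$ |

For $p\ge4$ a factor $(\log N)^{1+o(1)}$ remains between the bounds, and we have not removed it. By Corollary 1, it cannot be removed by strengthening Theorem 1. The lower bounds concern feasibility methods only. They do not restrict algorithms that read the constraints of $\Omega$ or use dual solutions.

**Remark 2** Definition 2 requires a certificate to rule out earlier points that tie with $z^*$. For $p\ge4$, no polylogarithmic overhead is possible without this requirement. Take the product objective and $m=\lfloor N/g\rfloor-1$, and define $R(z)$ and $z^x$ as in Section 4. For a hidden $x\in\{0,\dots,m\}^d$, let the feasible set be $\{z:|R(z)|\ge2\}\cup\uparrow z^x$.

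The test at $z^x$ and $dm$ tests with empty boxes prove that no feasible grid point has a smaller value. On the other hand, by Lemma 5, any valid output, clipped to $H$ and rounded up to the grid, has box $\{x\}$. It therefore identifies $x$. A grid test depends on $x$ only by checking a single candidate, so $\Omega(N^d)$ tests are needed on average, against a proof of size $O(N)$.

## 6 Conclusion

We have measured how far the exploration of the grid in [1] can be improved when the number of ratios is fixed and only feasibility answers are used. Relative to the shortest certificate for the first feasible grid point, the overhead can be reduced from a power of $N$ to $(\log N)^{\lfloor p/2\rfloor+o(1)}$. It cannot be reduced below $(\log N)^{\lfloor p/2\rfloor-1-o(1)}$, even for products of ratios. For two or three ratios it is exactly of order $\log N$. The decomposition that removes two coordinates at a time also determines the logarithmic exponent in the Zarankiewicz problem for every fixed Ferrers dimension $p\ge2$.

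## References

1. Shen, P, Zhang, T, Wang, C: Solving a class of generalized fractional programming problems using the feasibility of linear programs. *J. Inequal. Appl.* (2017)
2. Matsui, T: NP-hardness of linear multiplicative programming and related problems. *J. Glob. Optim.* **9**, 113-119 (1996)
3. Depetrini, D, Locatelli, M: Approximation of linear fractional-multiplicative problems. *Math. Program.* **128**, 437-443 (2011)
4. Locatelli, M: Approximation algorithm for a class of global optimization problems. *J. Glob. Optim.* **55**, 13-25 (2013)
5. Mittal, S, Schulz, AS: An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Program.* **141**, 103-120 (2013)
6. Bachoc, F, Cesari, T, Gerchinovitz, S: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
7. Zhao, R: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
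8. Blanc, G, Koch, C, Lange, J, Tan, L-Y: The query complexity of certification. arXiv:2201.07736 (2022)
9. Abo Khamis, M, Ngo, HQ, Ré, C, Rudra, A: Joins via geometric resolutions: worst case and beyond. *ACM Trans. Database Syst.* **41** (2016)
10. Basit, A, Chernikov, A, Starchenko, S, Tao, T, Tran, C-M: Zarankiewicz's problem for semilinear hypergraphs. arXiv:2009.02922 (2020)
11. Tomon, I, Zakharov, D: Turán-type results for intersection graphs of boxes. arXiv:2009.04380 (2020)
12. Chan, TM, Har-Peled, S: On the number of incidences when avoiding an induced biclique in geometric settings. In: *Proc. SODA*, pp. 1398-1413 (2023). arXiv:2112.14829
13. Chalermsook, P, Orgo, L, Zarsav, M: On geometric bipartite graphs with asymptotically smallest Zarankiewicz numbers. arXiv:2510.20737 (2025)
14. Chazelle, B: Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM* **37**, 200-212 (1990)
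15. Clarkson, KL: Algorithms for polytope covering and approximation. In: *Proc. WADS*, pp. 246-252 (1993)
16. Brönnimann, H, Goodrich, MT: Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* **14**, 463-479 (1995)
17. Littlestone, N: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* **2**, 285-318 (1988)
18. Niederreiter, H: *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, Philadelphia (1992)
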